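# The Multi-Item Discrete Lotsizing and Scheduling Problem: A Quasi-Polynomial Approximation Scheme for Common Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-item Discrete Lotsizing and Scheduling Problem (DLSP) on one machine, with any number of items, item-dependent stationary setup costs and no setup times. We obtain three results. First, if all items have the same (possibly time-varying) holding costs, then for every fixed $\varepsilon>0$ a feasible schedule within a factor $1+\varepsilon$ of the optimum can be found in quasi-polynomial time. No extra capacity is used. A special case is a quasi-polynomial approximation scheme for offline reordering buffer management with arbitrary colour weights. Second, for item-dependent stationary holding costs the same method achieves a factor $2+\varepsilon$. Third, with only two different holding costs it is NP-hard to come arbitrarily close to the optimum. Both algorithms are dynamic programs whose states describe the inventories of all items by a polylogarithmic number of bits.

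**Keywords:** Approximation Schemes, Dynamic Programming, Lot Sizing, Reordering Buffers.

## 1 Introduction

In the multi-item Discrete Lotsizing and Scheduling Problem, $M$ items share one machine during $T$ periods. In each period the machine makes one unit of one item or stands idle, and all demand has to be met on time. The problem reads:

**DLSP:**

$$Z^*=\min \sum_{i=1}^M\sum_{t=1}^T \big(S_i\max\{0,y_{it}-y_{i,t-1}\}+h_{it}I_{it}\big) \tag{1}$$

subject to

$$I_{i,t-1}+y_{it}-d_{it}=I_{it}\qquad\text{for all } i,t \tag{2}$$

$$\sum_{i=1}^M y_{it}\le 1\qquad\text{for all } t \tag{3}$$

$$I_{it}\ge0,\quad y_{it}\in\{0,1\}\qquad\text{for all } i,t. \tag{4}$$

Here $y_{it}$ indicates production and $I_{it}$ is the closing inventory, with $y_{i0}=I_{i0}=0$. The setup costs $S_i$ are positive integers and the holding costs $h_{it}$ are non-negative integers. We assume that the instance is feasible and that every item has some demand.

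Demands $d_{it}$ are binary. Larger integer demands can be spread over earlier periods, which lowers the cost of every schedule by the same non-negative constant. Our guarantees therefore carry over to them. We consider two cost structures.

**Assumption A (common holding costs).** $h_{it}=h_t$ for all $i$.

**Assumption B (stationary holding costs).** $h_{it}=h_i$ for all $t$.

Kuik, Salomon, Van Hoesel and Van Wassenhove [16] solve the single item problem by shortest paths and by linear programming, and name the multi-item problem as the next target. That problem is strongly NP-hard (Brüggemann and Jahnke [4], see also Salomon et al. [19]). It has been attacked by Lagrangean relaxation [8] and column generation [6], but we know of no published approximation scheme for it.

Without holding costs, DLSP is the changeover problem of Glassey [10] and of Bruno and Downey [5], with unit-length tasks. This case already contains offline reordering buffer management [18], which is NP-hard [1, 7]. For a buffer of size $k$, the best published ratios known to us are a constant for equal weights [2, 14] and $O(\log\log\log(k\omega))$ for weights of ratio $\omega$ [15]. Those algorithms run in polynomial time.

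We show that the ratio $1+\varepsilon$ is attainable under Assumption A, and the ratio $2+\varepsilon$ under Assumption B. The running time is

$$2^{(\varepsilon^{-1}\log T)^{O(1/\varepsilon)}}\cdot(\text{input length})^{O(1)}, \tag{5}$$

which is quasi-polynomial for fixed $\varepsilon$.

We borrow three ideas. Describing a load by a few checkpoints goes back to approximation schemes for unsplittable flow on a path and its covering version [3, 13]. Giving up a small part of a solution to create slack is taken from [11]. Discarding one residue class of scales is the shifting technique [12].

The additional difficulty in lotsizing is that the batches are not given. The end of one batch is the start of the next, so an exact dynamic program remembers one inventory level per item. We cut the history of each item into segments that can be planned independently, and we do this so that almost no cut needs an extra setup.

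Section 2 restates DLSP in terms of batches. Section 3 introduces certificates of feasibility, and Section 4 proves that nearly optimal certificates exist. Section 5 describes the dynamic programming algorithm. The hardness result is in Section 6, and conclusions follow in Section 7.

## 2 A Reformulation in Terms of Batches

In Sections 2 to 5 time is reversed. Overproduction is never useful, so we exclude it. Each unit of demand is then *released* in some period and must be produced in that period or a later one. Inventory is the number of units released but not yet produced, and the holding costs are renumbered accordingly.

Fix a non-empty set of items, called a *class*. Number its units $1,\dots,N$ in order of their release periods $r(1)\le\dots\le r(N)$. Note that $N\le T$, and that the units of one item have distinct release periods. We say that unit $s$ arrives at *step* $s$. Let $R(t)$ be the number of units released by period $t$.

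**Definition.** A *plan* is a set $A$ of units that contains the last unit of every item. It cuts the units of each item into *batches*, each ending with a unit of $A$. The *pile* $B_i(s)$ is the number of units of item $i$ that have arrived by step $s$ and whose batch ends after step $s$.

**Definition.** A batch of $z$ units with last unit $b$ has *ideal interval* $[r(b)-z+1,\,r(b)]$. Let $X(t)$ be the output up to period $t$ if all batches are produced in their ideal intervals, overlaps being ignored.

The ideal intervals of one item form the zero-switch schedule of [16]. In it, no unit is produced before its release.

**Definition.** A *profile* is a function $Y$ with $Y(0)=0$, $Y(T)=N$ and increments in $\{0,1\}$. A plan *fits* $Y$ if $Y(t)\le X(t)$ for all $t$.

**Lemma 1.** *The following assertions hold.*

a. *The production runs of a schedule define a plan that fits the cumulative production of the class.*

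b. *If $A$ fits $Y$, the class can be produced in exactly the periods in which $Y$ increases, with at most $|A|+w$ setups. Here $w$ is the number of maximal intervals of such periods.*

c. *If $A$ fits $Y$, the class alone has a schedule with at most $|A|$ setups and cumulative production at least $Y$.*

**Proof.** For a, produce the units of each item in order of release. A run with last unit $b$ ends no earlier than $r(b)$, so it is no earlier than its ideal interval.

For b, sort the batches by ideal start and fill the available periods in this order. Consider a batch with ideal start $e$, preceded by batches of total size $W$. Then $Y(e-1)\le X(e-1)\le W$, so the batch starts in period $e$ or later. All release periods are thus respected. A setup occurs only at the start of a batch or of one of the $w$ intervals.

For c, take the schedule from b and produce every batch without interruption from its first period. It still starts no earlier than its ideal start. $\square$

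Let $s=R(t)$. For a unit $b>s$ of item $i$, let $g(t,b)$ be the number of periods in $(t,r(b)]$ in which no unit of $i$ is released. This number is non-decreasing along the units of $i$. If $b_i$ is the first unit of $i$ in $A$ after $s$, then

$$R(t)-X(t)=\sum_{i:\,B_i(s)>0}\min\{B_i(s),\,g(t,b_i)\}. \tag{6}$$

Indeed, the current batch of $i$ has spent $p_i=\max\{0,B_i(s)-g(t,b_i)\}$ periods in its ideal interval. We call this batch *running* at $t$ if $p_i>0$.

Fix an order of all batches by ideal start. The next lemma shows that the minimum in (6) is needed for only one item.

**Lemma 2.** *Let $A$ fit $Y$ and let $s=R(t)$. If no batch is running at $t$, then $\sum_jB_j(s)\le R(t)-Y(t)$. Otherwise, let the first running batch have item $i$ and last unit $b$. Then*

$$\sum_{j\ne i}B_j(s)+g(t,b)\le R(t)-Y(t).$$

**Proof.** The first case follows from (6). In the second case $p_i=\max_jp_j$, so

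$$X(t)\ge X(t-p_i)+\sum_jp_j\ge Y(t-p_i)+\sum_jp_j\ge Y(t)+\sum_{j\ne i}p_j .$$

Substituting this in (6) gives the claim. $\square$

## 3 Certificates for a Class of Items

In this section we define upper estimates of the piles that a dynamic program can maintain. Let $q\ge20$ be an integer, and put

$$\lambda=\lfloor\log_2T\rfloor+2,\qquad m=q\lambda,\qquad \rho=128m^2,\qquad \delta=\frac{8q}{\rho}=\frac1{16m\lambda},$$

$$k_\ell=2^\ell\rho^{q+2},\qquad n_\ell=m\lambda k_\ell\quad(\ell\ge0),\qquad \Delta=m\lambda^2k_0 .$$

Note that $\Delta=(q\lambda)^{O(q)}$.

**Definition.** A *hierarchy* is a rooted tree of intervals of steps, called *phases*, with root $(0,N]$. Every phase $P=(a,e]$ is partitioned into a non-empty initial interval, its *stage*, followed by its children, if any. A phase carries:

- an integer *ceiling* $\theta_P$ and an integer *quota* $u_P$, both in $[0,\Delta T]$ and both zero for the root;
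- a set of *checkpoints* in $[a,e]$ that includes $a$.

Each phase has at most $\Delta$ children and at most $\Delta$ checkpoints. Each step lies in at most $\lambda$ phases.

The stages partition $(0,N]$, and exactly one phase begins with each stage.

**Definition.** Just before its first step, a phase $P$ *takes over* every item that is not held by one of its ancestors. It *holds* the item until $P$ ends, or until the $(u_P+1)$-th unit of the item within $P$ arrives. In the latter case that unit is an *opening from* $P$. The item is then *open*, from this step until the end of the current stage.

At each step an item is either open or held by exactly one phase. Its status at step $s$ is determined by the phases containing $s$. To see this, decide from the root downwards which of these phases have taken the item over.

**Definition.** A *certificate* consists of:

- a hierarchy;
- a plan, whose units are called *marked*;
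- a label *paid* or *free* for every opening;
- for each stage, at most one *promised* unit, arriving after that stage.

The *list* of a stage consists of its promised unit and of the marked units in the stage that arrive while their item is open. Each list may contain at most $\Delta$ units.

A certificate assigns to each item an *estimate* $E_i$. It is initially zero and changes as follows.

1. When $P$ takes over $i$ and $E_i>\theta_P$, the estimate is *reset* to zero.
2. Just before an opening from $P$, the estimate becomes $0$ if the opening is paid, and $\theta_P+u_P$ if it is free.
3. When a unit of $i$ arrives, the estimate becomes $0$ if the unit is marked, and increases by one otherwise.

Write $E_i(s)$ for the value after step $s$. While $P$ holds $i$, we have $E_i\le\theta_P+u_P$. The *cost* of a certificate is its total number of marked units, promises, paid openings and resets.

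For a checkpoint $\gamma$ of $P=(a,e]$, the *counter* $C_P(\gamma)$ is the sum of the estimates of the items held by $P$ at step $\gamma$. For $\gamma=a$ the sum is taken just after the takeover. For $s\in P$, let $\gamma$ be the last checkpoint with $\gamma\le s$, and define

$$L_P(s)=C_P(\gamma)+\#\{\text{units in }(\gamma,s]\text{ that arrive while } P \text{ holds their item}\},$$

$$L(s)=\sum_{P\ni s}L_P(s)+\sum_{i\text{ open at }s}E_i(s).$$

Finally, consider a period $t$ with $s=R(t)\ge1$. Let $U(t)$ be the minimum of $L(s)$ and all numbers

$$L(s)-E_i(s)+g(t,b),$$

where $b>s$ is on the list of the stage containing $s$, and the item $i$ of $b$ is open at $s$. If $R(t)=0$, put $U(t)=0$. The certificate is *valid for* $Y$ if $U(t)\le R(t)-Y(t)$ for all $t$.

**Proposition 1.** *A certificate of cost $\kappa$ that is valid for $Y$ yields a plan of size at most $\kappa$ that fits $Y$.*

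**Proof.** Take the marked and promised units. For every reset and every paid opening, add the last earlier unit of the item, if there is one.

By induction over the steps, the piles of this plan satisfy $B_i\le E_i$. Indeed, whenever an estimate is set to zero by a mark, reset or paid opening, the pile is zero too, and a free opening never lowers an estimate.

After a checkpoint, $P$ acquires no new items, and the estimates of its items grow only through arrivals. Hence $L(s)\ge\sum_iE_i(s)$. Equation (6) and the monotonicity of $g$ now give $R(t)-X(t)\le U(t)$, so $X\ge Y$. $\square$

## 4 Nearly Optimal Certificates

The following converse of Proposition 1 is the main step. It leaves the profile $Y$ unchanged, which is why no extra capacity is needed.

**Theorem 1.** *If a plan $A^0$ fits $Y$, then some certificate of cost at most $(1+7/q)|A^0|$ is valid for $Y$.*

**Proof.** Steps A to C construct the certificate, Step D bounds its cost, and Steps E and F prove validity. Superscripts on piles refer to the plan.

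**Step A: creating slack.** Fix $j$ with $1\le 2^j\le T$. For every batch of $A^0$ with more than $2^j$ units, take the interval of steps from its $2^j$-th unit up to, but excluding, its last unit. The number $c_j(s)$ of these intervals that contain $s$ equals the number of items with $B^0_i(s)\ge2^j$.

Giving each interval weight $1/m$ covers every $s$ at least $\lfloor c_j(s)/m\rfloor$ times. Interval matrices are totally unimodular, so a subfamily of at most $|A^0|/m$ intervals does the same. For each interval of this subfamily, add the $2^j$-th unit of its batch to the plan. Doing so for all $j$ gives a plan $A^1\supseteq A^0$ with $|A^1|\le(1+1/q)|A^0|$.

Let $\sigma(s)$ be the largest value of $kv/(4m)$ over integers $k\ge4m$ and $v\ge1$ such that at least $k$ items have $B^1_i(s)\ge v$. If there are no such integers, put $\sigma(s)=0$. We claim that, for every item $i$,

$$\sum_{i'\ne i}B^1_{i'}(s)+\sigma(s)\le\sum_{i'\ne i}B^0_{i'}(s). \tag{7}$$

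Take $k,v$ attaining $\sigma(s)$, and $j$ with $v/2<2^j\le v$. Then $c_j(s)\ge k$. So at least $\lfloor k/m\rfloor-1\ge k/(2m)$ piles other than that of $i$ have dropped by at least $2^j$. No pile has grown, and (7) follows.

**Step B: the phases.** For $\ell\ge0$, call a step $a<N$ an *$\ell$-divider* if $a\in A^1$ and its rank in $A^1$ is a multiple of $n_\ell$. An *$\ell$-block* runs from an $\ell$-divider up to, but excluding, the next one (or $N$).

Let $\mu_\ell(s)$ be the $k_\ell$-th largest of the piles $B^1_i(s)$, rounded down to a power of two. Put $\mu_\ell(s)=0$ if fewer than $k_\ell$ piles are positive. A step of an $\ell$-block is an *$\ell$-record* if $\mu_\ell$ is smaller there than at all earlier steps of the block. In particular, every $\ell$-divider is an $\ell$-record, and each $\ell$-block contains at most $\lambda$ of them.

The *level* of a record $a$ is the largest $\ell$ for which it is an $\ell$-record. Its phase is $P=(a,e]$, where $e$ is the next record of level at least $\ell$, or $N$ if there is none. Put $\mu_P=\mu_\ell(a)$. Adding the root, with $\mu_P=0$, we obtain a tree whose stages are the intervals into which the records cut $(0,N]$.

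Fewer than $\lambda$ levels occur, so each step lies in at most $\lambda$ phases. Successive children of a phase have non-decreasing levels. No $(\ell+1)$-divider lies between the starts of two children of level $\ell$, so these children start in at most two $\ell$-blocks. A phase therefore has at most $2\lambda^2\le\Delta$ children.

The construction has the following properties.

(a) There are at most $\lambda|A^1|/n_\ell$ phases of level $\ell$.

(b) A phase of level $\ell$ contains at most $n_\ell$ units of $A^1$, and a stage contains at most $n_0$.

(c) For a phase $P=(a,e]$ of level $\ell$, fewer than $k_\ell$ items have $B_i^1(a)>2\mu_P$. We call such pairs $(P,i)$ *heavy*.

(d) If $P$ has level $\ell$ and $\mu_P>0$, then at every $s\in P$ at least $k_\ell-1$ items have $B^1_i(s)\ge\mu_P$.

For (d), note that $\mu_\ell(s)\ge\mu_P$ for $a\le s<e$, and that step $e$ changes only one pile.

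**Step C: the remaining choices.** A batch of $A^1$ with $z$ units has *scale* $j$ if $2\rho^{j-1}<z\le2\rho^j$. Choose a residue $j_0$ modulo $q$ such that at most $|A^1|/q$ batches have scale congruent to $j_0$. Call these batches *rare*.

Put $\theta_P=4\mu_P$. If $\mu_P=0$, put $u_P=0$. Otherwise let $u_P$ be the smallest power $\rho^j\ge16\mu_P/\delta$ with $j\equiv j_0 \pmod q$. Then

$$\theta_P\le\delta u_P/4,\qquad \theta_P+u_P\le2u_P\le\rho^{q+1}\mu_P .$$

By (d), $\sigma(s)\ge k_\ell\mu_P/(8m)$ for every step $s$ in a phase $P$ of level $\ell$. Consequently,

$$\theta_P+u_P\le\frac{\sigma(s)}{2^\ell\cdot16m}. \tag{8}$$

Mark the units of $A^1$. Label an opening of item $i$ from $P$ free if $\theta_P+u_P\le(1+\delta)B_i^1$, where the pile is taken just before the opening. Otherwise label it paid. Rules 1 to 3 then preserve

$$E_i\le(1+\delta)B^1_i. \tag{9}$$

For each stage but the last, consider the batches of $A^0$ that end after the stage. Promise the last unit of the one that comes first in the order of Lemma 2. By (b), each list has at most $n_0+1\le\Delta$ units.

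A phase $P=(a,e]$ with $\mu_P=0$ gets the single checkpoint $a$. For any other phase, of level $\ell$, let $F(s)$ count the steps in $(a,s]$ that are marked or are openings from $P$. After a checkpoint $\gamma$, the next checkpoint is the first $s\in P$ with

$$F(s)-F(\gamma)>\frac{n_\ell+F(\gamma)}{\lambda^2k_0}.$$

Each new checkpoint multiplies $n_\ell+F$ by more than $1+1/(\lambda^2k_0)$. Since $F\le T$, there are at most $1+\lambda^3k_0\le\Delta$ checkpoints.

**Step D: the cost.** By (a) and (c), the number of heavy pairs is at most

$$\sum_\ell\lambda|A^1|\,k_\ell/n_\ell\le|A^1|/q .$$

The same sum bounds the number of non-root phases, and hence the number of promises. By (9), a reset occurs only for a heavy pair.

Now consider a paid opening of $i$ from $P$, and write $u=u_P$. Then $u\ge1$, and just before the opening

$$B^1_i<\frac{1+\delta/4}{1+\delta}\,u\le(1-\delta/4)u .$$

So some of the $u$ units of $i$ that arrived while $P$ held it are marked, and the last marked one has position greater than $\delta u/4$ among them. There are three cases.

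- If $(P,i)$ is heavy, charge the opening to this pair.
- If at least $q$ of the $u$ units are marked, charge $1/q$ to each of the marked ones.
- Otherwise, fewer than $q$ batches end among these units, and together they contain more than $\delta u/4$ units. One of them has size greater than $\delta u/(4q)=2u/\rho$. Since the pair is not heavy, its size is at most $2\mu_P+u\le2u$. This batch is rare, and we charge the opening to it.

Each pair $(P,i)$ has at most one opening, and each unit arrives under at most one holding phase. So nothing is charged twice, and there are at most $3|A^1|/q$ paid openings. The total cost is at most

$$(1+5/q)(1+1/q)|A^0|\le(1+7/q)|A^0| .$$

**Step E: the errors.** Fix a step $s$ and write $\sigma=\sigma(s)$. We first show that

$$\sum_i\max\{0,E_i(s)-B_i^1(s)\}\le\sigma/2. \tag{10}$$

An item is either held by a phase $P\ni s$, or was opened from such a phase in the current stage. In both cases its term is at most $\theta_P+u_P$. By (8), the $4m$ items with the largest piles contribute at most $\sigma/4$ in total.

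For $k>4m$, the $k$-th largest pile is at most $4m\sigma/k$, by the definition of $\sigma$. By (9), these items contribute at most $4\delta m\lambda\sigma=\sigma/4$. This proves (10).

Next we show that

$$L(s)\le\sum_iE_i(s)+\sigma/4. \tag{11}$$

Let $P=(a,e]$ contain $s$. If $\mu_P=0$, then $L_P(s)=0$. Otherwise let $\ell$ be the level of $P$, and let $\gamma$ be its last checkpoint up to $s$.

The value $L_P(s)$ exceeds the sum of the estimates of the items held by $P$ only because of marks and openings in $(\gamma,s]$. Each of these accounts for at most $\theta_P+u_P$. By the choice of checkpoints, the excess is at most

$$\frac{(n_\ell+F(s))(\theta_P+u_P)}{\lambda^2k_0}. \tag{12}$$

Let $f$ be the number of items that have been opened from $P$ by step $s$ and have no marked unit in $(a,s]$. By (b), $F(s)\le2n_\ell+f$. By (8),

$$n_\ell(\theta_P+u_P)\le\lambda k_0\sigma/16 .$$

The same bound holds for $f(\theta_P+u_P)$. This is clear if $f<4m$, since $4m\le n_\ell$. If $f\ge4m$, each of the $f$ items has a pile of at least $u_P$, so

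$$f(\theta_P+u_P)\le2fu_P\le8m\sigma\le\lambda k_0\sigma/16 .$$

Hence (12) is at most $\sigma/(4\lambda)$. Summing over the at most $\lambda$ phases that contain $s$ gives (11).

**Step F: validity.** Let $s=R(t)\ge1$, and apply Lemma 2 to $A^0$. If no batch is running, then (7), (10) and (11) give

$$L(s)\le\sum_jB^0_j(s)\le R(t)-Y(t).$$

Otherwise, let $i$ and $b$ belong to the first running batch. The same inequalities give

$$L(s)-E_i(s)+g(t,b)\le R(t)-Y(t)-\sigma/4. \tag{13}$$

If $i$ is held, then $E_i(s)\le\sigma/4$ by (8), and so $L(s)\le R(t)-Y(t)$.

If $i$ is open, it suffices to show that $b$ is on the list. This is clear if $b$ arrives in the current stage, because $b$ is marked. Suppose that $b$ arrives later. Any batch of $A^0$ that ends after the stage and precedes the batch of $b$ in our order would also be running at $t$. So there is no such batch, and $b$ is the promised unit.

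In all cases $U(t)\le R(t)-Y(t)$. If $R(t)=0$, both sides are zero. $\square$

## 5 A Dynamic Programming Algorithm

We first show that certificates can be generated step by step with little memory.

**Definition.** A *segment* of an item runs from one of its openings until just before its next opening, or until the end.

By rule 2, the estimates within a segment do not depend on earlier segments. Before its first opening, an item is held by the root and has estimate zero.

**Proposition 2.** *For each class, a layered network with layers $0,\dots,N$ can be built in time $2^{O(\Delta^3)}$ with the following properties.*

a. *Every path through all layers yields a certificate whose cost is the length of the path.*

b. *For every certificate there is a path of no greater length with the same function $U$.*

c. *The value $U(t)$ is determined by $t$ and the node of the path in layer $R(t)$.*

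**Proof.** Call an item *monitored* if one of its units is on the list of the current stage. The state after step $s$ records:

1. the intervals, ceilings, quotas and checkpoints of all phases containing $s$, and of their children;
2. for each counter of these phases, the total contribution of the segments opened so far;
3. the list of the current stage, and the labels of the openings of monitored items in this stage;
4. the sum of the estimates of the open items that are not monitored.

These are $O(\lambda\Delta^2)$ integers of $O(\log(\Delta T))$ bits each, so there are $2^{O(\Delta^3)}$ states.

When a phase begins, we discard the data no longer required and choose the data of its children, with all their counters zero. We also choose part 3, pay for the promise if there is one, and set part 4 to zero. Part 1 determines the status of every item, and in particular which units are openings.

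At an opening we make all decisions for the entire segment. This is possible because part 1 contains every phase that will hold the segment. The first such phase begins at the end of the current stage. If the item does not exceed the quota there, it passes to the phase that begins where this one ends, and so on. Each phase in this chain is a child of a phase containing the opening.

The decisions are the label of the opening and the marked units of the segment. They must agree with part 3, and the last unit of the item must be marked if it lies in the segment. They determine the cost of the segment and its vector of contributions to the counters.

For each label and each vector, a cheapest choice is found by a recursion over the steps that remembers the current estimate and the partial vector. We create one arc for each such choice and add its vector to part 2. Part 4 is updated at each arrival of an unmonitored open item.

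All contributions to the counters of a phase come from segments opened before the phase begins. Its counters are therefore complete when they are needed. The estimates of the monitored open items follow from parts 1 and 3. Hence the state determines $L(s)$ and $U(t)$.

Segments interact only through the recorded quantities, which gives a and b. $\square$

**Theorem 2.** *Let $0<\varepsilon\le1$. A deterministic algorithm with running time (5) finds a feasible schedule for DLSP of cost at most*

a. *$(1+\varepsilon)Z^*$ under Assumption A;*

b. *$(2+\varepsilon)Z^*$ under Assumption B.*

**Proof.** Put $q=\lceil20/\varepsilon\rceil$. We run the following algorithm for every power of two $Z$ with $\max_i S_i<2Z$, up to the cost of some feasible schedule, and keep the best result. For the analysis, assume $Z\le Z^*<2Z$.

**Step 1: rounding.** Round each $S_i$ up to a number $(Z/(qT))(1+1/q)^j$ with integer $j\ge0$. In case b, also replace $h_i$ by $\min\{h_i,6Z\}$ and round it up to a number $(Z/(qT^2))(1+1/q)^j$ with integer $j\ge0$.

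A schedule has at most $T$ setups and total inventory at most $T^2$. An optimal schedule thus has rounded cost at most $(1+3/q)Z^*$. Items with equal rounded costs form a class. There are $O(q^2\log^2(qT))$ classes.

**Step 2: dynamic programming.** The state after period $t$ consists of the class produced in period $t$, if any, and for every class $c$:

- its cumulative production $Y_c(t)$;
- a node in layer $R_c(t)$ of its network.

A state is admissible if $U_c(t)\le R_c(t)-Y_c(t)$ for all $c$. At the end we require $Y_c(T)=R_c(T)$.

A transition increases at most one $Y_c$ by one, and advances each network over the units released in the period. It is charged:

- the network lengths, each multiplied by the rounded setup cost of its class;
- the holding costs of the inventories $R_c(t)-Y_c(t)$;
- in case b only, one extra setup of class $c$ whenever the machine switches to $c$ from another class or from idleness.

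We compute a cheapest sequence of admissible states.

**Step 3: constructing the schedule.** Proposition 1 gives, for every class, a plan that fits $Y_c$.

In case a, the union of these plans fits $\sum_cY_c$. We apply Lemma 1c to the set of all items. Total inventory does not increase in any period, so under Assumption A neither does the holding cost.

In case b, we apply Lemma 1b to each class separately. The classes use disjoint periods and keep their inventories.

In both cases the schedule is feasible, and its rounded cost is at most the value of the dynamic program.

To bound this value, take an optimal schedule and let $Y_c$ be its cumulative production of class $c$. Lemma 1a and Theorem 1 give a certificate valid for $Y_c$ whose cost is at most $1+7/q$ times the number of setups of the class. The number of switches to a class is at most its number of setups. By Proposition 2, the value is at most

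$$(1+7/q)(1+3/q)Z^*\le(1+\varepsilon)Z^*\qquad\text{in case a,}$$

$$(2+7/q)(1+3/q)Z^*\le(2+\varepsilon)Z^*\qquad\text{in case b.}$$

In case b this is less than $6Z$, so no item whose holding cost was lowered is ever in stock. In both cases the true cost is therefore at most the rounded cost.

The number of states is $2^{\Delta^{O(1)}}$, which gives (5). $\square$

In *reordering buffer management*, $n$ coloured objects pass through a buffer of size $k\le n$. The $j$-th object in the output must be among the first $j+k-1$ objects of the input. Each maximal run of colour $i$ in the output costs $S_i$.

**Corollary 1.** *Offline reordering buffer management, with arbitrary buffer size and arbitrary positive integer colour weights, has a $(1+\varepsilon)$-approximation that runs in quasi-polynomial time for every fixed $\varepsilon>0$.*

**Proof.** In reversed time, release object $j$ in period $j$, put $T=n+k-1$, and set all holding costs to zero. Any schedule can be delayed so that it occupies periods $k,\dots,T$, with the same order and no additional setups. The schedules on these periods are exactly the admissible outputs. Apply Theorem 2a. $\square$

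## 6 Hardness for Two Holding Costs

In this section we return to the original direction of time. We show that Theorem 2a does not extend to Assumption B unless all problems in NP are solvable in quasi-polynomial time.

We use the following result of Petrank [17]. Consider three-dimensional matching on three sets of $n$ elements, where every element lies in at least one and at most three triples. For some constant $0<\alpha<1$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\alpha)n$ triples. Our encoding of triples by digits follows the reduction to 4-Partition in [9].

**Theorem 3.** *It is NP-hard to approximate DLSP within a factor smaller than $1+\alpha/24$. This holds under Assumption B, even if all setup costs equal one and only one item has a positive holding cost.*

**Proof.** Let there be $\nu\le3n$ triples, and put $\beta=10n$.

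For element $j\in\{1,\dots,n\}$ of set $p\in\{1,2,3\}$, create as many items as there are triples containing it. One of these items is *real* and the others are *dummies*. Each has zero holding cost and total demand $\beta^4+j\beta^p+x$. Here $x=1$ for a real item, $x=0$ for a dummy with $p\le2$, and $x=3$ for a dummy with $p=3$.

For each triple $(j_1,j_2,j_3)$, the horizon contains a *gap* of

$$3\beta^4+j_1\beta+j_2\beta^2+j_3\beta^3+3$$

periods. Each gap is followed by one blocked period, except the last, which is followed by $2\beta^4$ blocked periods. The demands of the items above are placed in this final stretch. One further item has holding cost $5\nu$ and a demand in every blocked period. Total demand equals $T$.

Given a perfect matching, produce the real items in the gaps of the matching and the dummies in the other gaps. This costs $4\nu$.

Now suppose that every matching has at most $(1-\alpha)n$ triples, and consider a schedule of cost below $5\nu$. The extra item is produced exactly in the blocked periods, with $\nu$ setups. Join each of the other $3\nu$ items to the gaps in which it is produced. If this graph has $\chi$ components, it has at least $4\nu-\chi$ edges, and each edge needs its own setup.

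In a component with only one gap, the items fill that gap exactly. By their sizes there are three of them. Comparing digits in base $\beta$ shows that they represent the triple of the gap, and that they are all real or all dummies.

There are at most $(1-\alpha)n$ such components of the first kind, and at most $\nu-n$ of the second. All other components contain at least two gaps. Hence $\chi\le\nu-\alpha n/2$, and the schedule costs at least

$$4\nu+\alpha n/2\ge4\nu(1+\alpha/24).\qquad\square$$

## 7 Summary and Conclusions

We have considered the multi-item DLSP with stationary setup costs and no setup times. For common holding costs it has a quasi-polynomial approximation scheme that respects the capacity constraints exactly. This case, including offline reordering buffer management, is therefore not APX-hard unless NP is solvable in quasi-polynomial time. For item-dependent stationary holding costs the problem is APX-hard, and a factor $2+\varepsilon$ is attainable in quasi-polynomial time.

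The running time (5) is of theoretical interest only, and we have not obtained a polynomial-time scheme. Whether one exists under Assumption A is the main open question. It also remains to determine the best ratio under Assumption B, and to find out whether certificates of this kind can accommodate setup times.
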